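\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lwr}{\mathsf{LWR}}
\newcommand{\lwe}{\mathsf{LWE}}
\newcommand{\lpn}{\mathsf{LPN}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\unif}{Unif}
\DeclareMathOperator{\ber}{Ber}
\DeclareMathOperator{\tail}{tail}
\DeclarePairedDelimiter{\iprod}{\langle}{\rangle}
\DeclarePairedDelimiter{\floor}{\lfloor}{\rfloor}
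\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}

\title{Hardness of Learning with \\ Sparse, Small, or Deterministic Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time reduction showing that Learning with Rounding ($\lwr$), with a fixed polynomial prime modulus and an unbounded number of samples, is hard if Learning with Errors ($\lwe$) and Learning Parity with Noise ($\lpn$) are hard. Subexponential hardness is preserved. This form of $\lwr$ was conjectured to be hard by Banerjee, Peikert and Rosen \cite{BPR12}. It underlies the noise-free learning lower bounds of Chen, Gollakota, Klivans and Meka \cite{CGKM22}.

The reduction is not specific to rounding. It shows that random linear equations are hard under every unimodal error distribution that is not too concentrated, even if all but an $n^{-c}$ fraction of the equations are exact and the remaining errors are small. Both assumptions are necessary for this conclusion.

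For $\lwr$ we give two further reductions that avoid $\lpn$. One uses only circular-secure $\lwe$. The other uses $\lwe$ and a planted $k$-SUM assumption, and gives hardness for every polynomial modulus $q$ as soon as the rounding ratio $q/p$ tends to infinity. For prime $q$ this matches the Arora--Ge algorithm.
\end{abstract}

\section{Introduction}

We study one of the simplest noise-free learning problems believed to be hard. A secret $s\in\Z_q^n$ is drawn at random. The learner sees uniformly random points $x\in\Z_q^n$, each labeled by which of $p$ nearly equal arcs of $\Z_q$ contains $\iprod{x,s}$. This is \emph{Learning with Rounding} \cite{BPR12}.

When $q=\poly(n)$, the target is a one-hidden-layer ReLU network with polynomially bounded size and weights. Chen, Gollakota, Klivans and Meka \cite{CGKM22} built their cryptographic lower bounds for neural networks on this observation. As they explain in their Section 2.3, they had to assume the hardness of $\lwr$ outright. A learner may ask for any polynomial number of samples, whereas the reductions from $\lwe$ \cite{BPR12,AKPW13,BGM16} need $q$ to exceed the number of samples. This leaves a basic question:
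\begin{equation}\label{eq:question}
\text{\emph{Is rounding as hard as random noise when there are far more than $q$ samples?}}
\end{equation}

Two kinds of random noise are well studied. In $\lwe$ \cite{Reg09}, nearly every equation has an error, but the errors are small. In $\lpn$ \cite{BFKL93,IPS09}, few equations have errors, but those errors are uniformly random. Our main contribution is a way to multiply the two. The product is noise that is sparse, small and \emph{one-sided}, and from such noise one can assemble a very wide range of error distributions exactly. In particular, we answer Question~\ref{eq:question} affirmatively.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c||c|c|c}
Reference & Samples & Ratio $q/p$ & Assumption\\ \hline\hline
\cite{BPR12} & unbounded & $n^{\omega(1)}$ & $\lwe$\\ \hline
\cite{AKPW13,BGM16} & $m$, fixed in advance & larger than $m$ & $\lwe$\\ \hline
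\emph{This work} & unbounded & $n^{\eps}$, $q$ prime & $\lwe$ and $\lpn$\\ \hline
\emph{This work} & unbounded & $n^{\eps}$, $q$ prime & circular $\lwe$\\ \hline
\emph{This work} & unbounded & $\omega(1)$, any $q$ & $\lwe$ and planted $k$-SUM
\end{tabular}
\caption{Hardness of $\lwr$. Every assumption is made only against polynomial-size adversaries.}
\end{table}

\paragraph{General Error Distributions} Our main result concerns equations $y=\iprod{x,s}+e$ modulo a prime.

\begin{theorem}[Unimodal errors (informal), see Theorems~\ref{thm:lift} and~\ref{thm:unimodal}]\label{thm:i1}
Assume $\lwe$ with polynomial modulus, and $\lpn$ over $\F_q$ with noise rate $n^{-\delta}$ for some $\delta>0$. Let $q=\poly(n)$ be prime, $0<c<\delta$ and $\eps>0$. Consider any unimodal error distribution with mass at least $n^{-c}$ outside its $n^{\eps}$ likeliest values. Then any polynomial number of random linear equations with these errors is pseudorandom.
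\end{theorem}

The theorem covers uniform, binomial and geometric errors of width $n^{\Omega(1)}$, and also these errors applied to only an $n^{-c}$ fraction of the equations. It covers Gaussian errors and $\lpn$ errors too, so neither assumption can be dropped from it.

\paragraph{Learning with Rounding} Given an $\lwr$ label, $\iprod{x,s}$ is uniform on an arc, so the same theorem applies.

\begin{theorem}[Polynomial reductions (informal), see Corollary~\ref{cor:lwr} and Theorem~\ref{thm:circular}]\label{thm:i2}
Let $q=\poly(n)$ be prime and $q/p\ge n^{\eps}$. Then $\lwr$ with unbounded samples is hard under $\lwe$ and $\lpn$. It is also hard under circular $\lwe$ alone. If the assumptions hold against subexponential adversaries, then $\lwr$ requires time $2^{n^{\Omega(1)}}$.
\end{theorem}

As a consequence, a Boolean-valued one-hidden-layer ReLU network whose units all share one direction is hard to learn from noise-free uniform examples on $\{0,1\}^d$. Under the subexponential assumptions the lower bound is $2^{d^{\Omega(1)}}$ (Theorem~\ref{thm:network}).

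\paragraph{A Sharp Threshold} For prime $q$, the algorithm of Arora and Ge \cite{AG11} solves $\lwr$ in polynomial time when $q/p$ is constant. Under a less standard assumption, we show that this is the only easy case.

\begin{theorem}[Threshold (informal), see Theorem~\ref{thm:threshold}]\label{thm:i3}
Assume $\lwe$, and that planted $k$-SUM is hard for superconstant $k$. Then $\lwr$ with unbounded samples is hard for every modulus $q\le\poly(n)$, including powers of two, whenever $q/p\to\infty$. Under $\lpn$ as well, the bound $n^\eps$ in Theorem~\ref{thm:i1} can be replaced by any function tending to infinity.
\end{theorem}

\subsection{Discussion and Related Work}

\paragraph{Rounding with unbounded samples.} Earlier positive results change the rounding function. Montgomery \cite{Mon18} rounds with respect to a lattice. Qian \cite{Qia26} recently obtained a deterministic weak pseudorandom function from $\lwe$ whose label combines at least $q$ rounded inner products. We treat the original problem, with one inner product per label. Newton and Richelson \cite{NR23} proved a barrier for certain pointwise reductions from $\lwe$ to $\lwr$. Our reductions fall outside their model, since they change the dimension and use further assumptions.

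\paragraph{Other error distributions.} D\"ottling and M\"uller-Quade \cite{DM13} and Micciancio and Peikert \cite{MP13} proved hardness for uniform errors when the number of samples is bounded in advance. Ghosal, Jain, Lou, Sahai and Vafa \cite{GJL25} introduced a problem with short and sparse errors as a new assumption. Theorem~\ref{thm:i1} derives hardness for errors of that shape, though we make no claim about their parameters.

\paragraph{Ideas we borrow.} Multiplying $\lwe$ samples as polynomials in the secret comes from the homomorphic encryption scheme of Brakerski and Vaikuntanathan \cite{BV11}. That $\lpn$ hides subspaces is the theme of \cite{DKL09,CDV21}. Reweighting a public distribution by a Neumann series also appears in \cite{Qia26}. Lemma~\ref{lem:arrays} adapts the lossy-matrix arguments used for $\lwe$ with weak or sparse secrets \cite{GKPV10,GVV22}, and we follow it with modulus switching \cite{BV11}. Rounded tables of partial inner products are used for learning lower bounds by Vardi \cite{Var26}.

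\paragraph{Open questions}
\begin{itemize}[leftmargin=*]
\item \textbf{Plain $\lwe$.} We do not obtain a polynomial-time reduction to $\lwr$ from $\lwe$ alone. Theorem~\ref{thm:circular} shows that one would follow from a proof of quadratic circular security.
\item \textbf{Other moduli and rings.} Theorem~\ref{thm:i2} does not cover powers of two. None of our results covers ring $\lwr$ or module $\lwr$ of constant rank.
\end{itemize}

\subsection{Technical Overview}

The difficulty with $\lwr$ lies at the ends of the arcs. Given the label, $\iprod{x,s}$ equals the first point of its arc with probability about $p/q$, and never equals the point before it. A Gaussian has no such edge. With many more than $q$ samples, a reduction that blurs the edge mislabels many of them.

\paragraph{One-sided errors from products.} View an $\lwe$ sample as an affine function $\ell$ whose value $e=\ell(z)$ at the secret $z$ is small. From two samples, form the quadratic polynomial $\ell\cdot(K\ell+\ell'+1)$. For large enough $K$, its value $e(Ke+e'+1)$ is never negative, and it is zero with noticeable probability. A quadratic equation in $z$ is a linear equation in the monomials of $z$, so we have produced a linear equation whose error has an edge. However, its coefficient vector has low rank and is far from uniform. Adding a fresh $\lwe$ sample would fix the coefficients but destroy the edge.

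\paragraph{Hiding the products with $\lpn$.} We instead output a random preimage of the polynomial under a secret linear map. Most of the time the polynomial is zero, and occasionally it is a sum of a few products. Call a product \emph{silent} if $e=e'=0$. The reduction cannot tell which products are silent, but the analysis can. Silent products are invariant under scaling, and they span all quadratics that vanish at $z$. They therefore act as $\lpn$ noise in every direction but one. Under $\lpn$, all that remains visible is the value at $z$.

\paragraph{Shaping the error.} We now have an error $\xi$ that is usually zero and otherwise lies in $\{1,\dots,H\}$. We may replace it by $u+d\xi$ for any offset $u$ and step $d\neq0$. At the end of an arc we point the step inward. The map from the law of $u$ to the law of $u+d\xi$ is close to the identity, and we invert it exactly while keeping all probabilities nonnegative.

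\paragraph{Hardness without $\lpn$.} Our other two reductions produce an error that is exactly zero with small probability, and otherwise is positive and widely spread. Ordinary noisy samples fill the middle of each arc, and the rare exact samples fill its ends.

\section{Preliminaries}

\subsection{Notation}
We write $[k]=\{1,\dots,k\}$, and logarithms are in base two. We write $\unif(S)$ for the uniform distribution on $S$, $\mathbf 1_0$ for the point mass at $0$, $*$ for convolution, and $\check\nu$ for the reflection of $\nu$ about $0$. Inequalities between measures are pointwise. An \emph{arc} is a set of consecutive residues in $\Z_q$. A distribution $\nu$ on $\Z_q$ is \emph{unimodal} if it is a mixture of uniform distributions on nested arcs. Its mass outside its $K$ likeliest values is $\tail_K(\nu)$. A distribution $\chi$ on $\Z$ is \emph{$B$-bounded}, for an integer $B\ge1$, if it is supported on $[-B,B]$ and $0$ is a likeliest value. In that case $\chi(0)\ge 1/(3B)$.

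\subsection{Learning model}
Distinguishers are randomized circuits. A problem is \emph{hard} if all polynomial-size distinguishers have negligible advantage. In particular, the number of samples may be any polynomial, chosen after the modulus. Our reductions sample from fixed distributions on sets of polynomial size. We hardwire these and ignore the exponentially small error due to finite precision.

\begin{definition}
A \emph{channel} $\mu$ is the law of a pair $(t,y)$, where $t$ is uniform in $\Z_q$ and the label $y$ takes at most $\poly(n)$ values. Let $\mu_y$ be the law of $t$ given $y$. In the \emph{$\mu$-problem} in dimension $n$, we must distinguish two sources of independent samples $(x,y)$ with $x\sim\unif(\Z_q^n)$. In the \emph{real} case, $y$ is drawn from its law given $t=\iprod{x,s}$, for one uniform secret $s$. In the \emph{null} case, $y$ has its marginal law and is independent of $x$.
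\end{definition}

Call $s$ \emph{primitive} if its coordinates generate $\Z_q$. For $n\ge3$, a uniform $s$ fails to be primitive with probability at most $2^{1-n}$. For primitive $s$, a real sample can be generated backwards:
\begin{equation}\label{eq:backwards}
\text{draw $(t,y)\sim\mu$, and then draw $x$ uniformly subject to $\iprod{x,s}=t$.}
\end{equation}

\begin{remark}\label{rem:secret}
It suffices to prove hardness for some distribution of primitive secrets in some dimension at most $n$. Indeed, we can pad each $x$ with uniform coordinates and then apply one uniformly random invertible matrix to all samples. This makes the secret a uniform primitive vector and preserves the null case.
\end{remark}

\subsection{LWE, LPN and LWR}
For a distribution $\chi$, the problem $\lwe_{n,q,\chi}$ is the $\mu$-problem for $y=t+e$ with $e\sim\chi$. For prime $q$, the problem $\lpn_{n,q,\eta}$ is the case $\chi=\ber_\eta$. This law is $0$ with probability $1-\eta$ and is otherwise uniform in $\F_q^*$. For $2\le p\le q$, the problem $\lwr_{n,p,q}$ is the $\mu$-problem for $y=\lfloor pt/q\rceil \bmod p$. Here each $\mu_y$ is uniform on an arc of $\floor{q/p}$ or $\ceil{q/p}$ points.

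Let $\chi_\lambda$ be the Gaussian with density proportional to $\exp(-\pi t^2/(9\lambda))$, rounded to an integer and conditioned on $[-\lambda,\lambda]$. It is symmetric and $\lambda$-bounded.

\begin{assumption}[$\lwe$]\label{as:lwe}
For all primes $q$ with $\lambda\le q\le\poly(\lambda)$, the problem $\lwe_{\lambda,q,\chi_\lambda}$ is hard.
\end{assumption}

\begin{assumption}[$\lpn$ with exponent $\delta\in(0,1)$]\label{as:lpn}
For all primes $q\le\poly(D)$, the problem $\lpn_{D,q,D^{-\delta}}$ is hard.
\end{assumption}

The first follows from the quantum hardness of approximating worst-case lattice problems within polynomial factors \cite{Reg09}. The second is $\lpn$ over prime fields, as used in \cite{IPS09,JLS21}. An arbitrarily small $\delta$ suffices for our results on $\lwr$. The \emph{subexponential} version of an assumption says that, in dimension $\lambda$, circuits of size $2^{\lambda^a}$ have advantage at most $2^{-\lambda^a}$, for some $a>0$.

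We identify an $\lwe$ sample $(x,y)$ with the affine function $\ell(X)=y-\iprod{x,X}$. In the real case with secret $z$, this function is uniform subject to $\ell(z)=e$, where $e\sim\chi$. In the null case it is uniform. We let $V$ be the space of polynomials of degree at most two in $\lambda$ variables over $\F_q$, and we put $V_z=\{g\in V: g(z)=0\}$.

\section{The Product Lift}\label{sec:lift}

Our reduction works for any distribution that leaves room for a short arithmetic progression starting at each of its points.

\begin{definition}
A distribution $\nu$ on $\F_q$ is \emph{$(H,\Lambda)$-spread} if there is a random pair $(u,d)\in\F_q\times\F_q^*$ such that $u\sim\nu$ and, for each $j\in[H]$, the law of $u+jd$ is at most $\Lambda\nu$. This forces $\Lambda\ge1$.
\end{definition}

\begin{theorem}[Product lift]\label{thm:lift}
Let $q$ be prime, let $\chi$ be $B$-bounded, let $\eta\in(0,1)$, and let $\lambda,D,\kappa,w$ be positive integers. Put
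\[
M=\binom{\lambda+2}{2},\qquad R=6\ceil{M\log q+\kappa},\qquad \gamma=9B^2R\eta,\qquad H=5B^3w .
\]
Let $n\ge M(D+1)$, and let $\mu$ be a channel for which every $\mu_y$ is $(H,\frac1{4\gamma})$-spread. Suppose a distinguisher for the $\mu$-problem in dimension $n$ uses $m$ samples and has advantage $\Delta$. Then there are distinguishers for $\lwe_{\lambda,q,\chi}$ and $\lpn_{D,q,\eta}$, larger in size by an additive $m\cdot\poly(n,q,R)$, whose advantages satisfy
\[
\Delta\le\Delta_{\lwe}+2\Delta_{\lpn}+m\,(2^{2-\kappa}+\gamma^{w})+q^{-n}.
\]
\end{theorem}

\subsection{Three Ingredients}

The first lemma says that under a secret linear map, sparse noise along a spanning set of a subspace looks like uniform noise on that subspace.

\begin{lemma}[Hiding]\label{lem:hide}
Let $W\subseteq V$ be a subspace. Let $(y,c,T)$ be an efficiently samplable triple, where $c\in V$ and $T:\F_q^R\to W$ is a linear map that is onto except with probability $2^{-\kappa}$. Draw one uniformly random linear surjection $\Phi:\F_q^n\to V$. Consider $m$ independent samples $(x,y)$, each using a fresh triple, where either
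\begin{enumerate}[label=(\roman*),nosep]
\item $x$ is uniform in $\Phi^{-1}(c+T\beta)$, for a fresh $\beta\sim\ber_\eta^R$; or
\item $x$ is uniform in $\Phi^{-1}(c+W)$.
\end{enumerate}
A distinguisher between (i) and (ii) with advantage $\Delta'$ gives one for $\lpn_{D,q,\eta}$ with advantage at least $\Delta'-2m2^{-\kappa}$.
\end{lemma}

For affine functions $\ell,\ell'$, define their \emph{product} to be
\[
g(\ell,\ell')=\ell\cdot\big((B+2)\ell+\ell'+1\big)\in V .
\]

\begin{lemma}[Products]\label{lem:product}
Fix $z\in\F_q^\lambda$.
\begin{enumerate}[label=(\alph*),nosep]
\item For integers $e,e'\in[-B,B]$, we have $0\le e((B+2)e+e'+1)\le5B^3$.
\item Let $W=V$ or $W=V_z$, let $\ell,\ell'$ be independent uniform affine functions in $W$, and put $g=g(\ell,\ell')$. Then $g\in W$, and $bg$ has the same law as $g$ for all $b\in\F_q^*$. Moreover, $\pr[\psi(g)\ne0]\ge1/4$ for every nonzero linear functional $\psi$ on $W$.
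\end{enumerate}
\end{lemma}

\begin{lemma}[Deconvolution]\label{lem:deconv}
Let $\nu$ be $(H,\Lambda)$-spread. Let $\xi\in\{0,\dots,H\}$ be a random variable with $\pr[\xi\neq0]\le\frac{1}{4\Lambda}$. Then there is a random pair $(u,d)\in\F_q\times\F_q^*$, independent of $\xi$, such that $u+d\xi$ has law exactly $\nu$.
\end{lemma}

We first deduce the theorem, and prove the lemmas afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Put $\alpha=\chi(0)^2\ge1/(9B^2)$ and $\theta=\eta/(\alpha+\eta(1-\alpha))$. Then
\begin{equation}\label{eq:theta}
\frac{\theta\alpha}{1-\theta(1-\alpha)}=\eta\qquad\text{and}\qquad R\theta\le\gamma\le\frac14 .
\end{equation}
Consider $R$ slots, each \emph{occupied} independently with probability $\theta$. Let $\xi$ be the sum over occupied slots of $e((B+2)e+e'+1)$, with fresh $e,e'\sim\chi$ in each slot. By Lemma~\ref{lem:product}(a), we have $\xi\ge0$, and $\xi>H$ requires more than $w$ occupied slots. Hence $\pr[\xi\ne0]\le\gamma$ and $\pr[\xi>H]\le\gamma^w$.

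Apply Lemma~\ref{lem:deconv} to each $\mu_y$, with $\xi$ reset to $0$ whenever it exceeds $H$. We obtain a random triple $(y,u,d)$, independent of $\xi$, such that
\begin{equation}\label{eq:close}
(u+d\xi,\ y)\ \text{ is within statistical distance $\gamma^w$ of $\mu$.}
\end{equation}

\emph{The reduction.} Draw one uniform surjection $\Phi:\F_q^n\to V$. To make a sample, draw $(y,u,d)$ and the set of occupied slots. For each occupied slot $r$, let $g_r$ be the product of two fresh samples from the $\lwe$ challenge. Output $(x,y)$, where $x$ is uniform subject to
\[
\Phi(x)=u+d\sum_{r\text{ occupied}}g_r .
\]
Let $\mathcal R$ and $\mathcal N$ be the laws of $m$ outputs when the challenge is real and null, respectively. The advantage in telling them apart is $\Delta_\lwe$. It remains to compare them with the two cases of the $\mu$-problem.

\emph{The real case.} Let $z$ be the $\lwe$ secret, and put $W=V_z$. Call an occupied slot \emph{silent} if both its errors are zero, and \emph{loud} otherwise. Condition on $(y,u,d)$, on the set of loud slots, and on their contents. By \eqref{eq:theta}, the other slots are silent independently with probability $\eta$. The product in a silent slot has the law in Lemma~\ref{lem:product}(b).

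By scale invariance, we may therefore generate the slots that are not loud in a different way. We draw $g_r$ from that law for \emph{every} such slot, and let the slot contribute $\beta_rg_r$ with $\beta_r\sim\ber_\eta$. Then $\Phi(x)=c+T\beta$, where
\[
c=u+d\sum_{r\text{ loud}}g_r,\qquad T\beta=d\sum_{r\text{ not loud}}\beta_rg_r .
\]
Fix a nonzero functional $\psi$ on $W$. Independently for each $r$, with probability at least $\frac12\cdot\frac14$, slot $r$ is not loud and $\psi(g_r)\ne0$. So $T$ fails to be onto $W$ with probability at most $q^M(7/8)^R\le2^{-\kappa}$.

Thus, given $z$, the law $\mathcal R$ is case (i) of Lemma~\ref{lem:hide}. The $\lpn$ distinguisher can draw $z$ itself, and can then sample $(y,c,T)$. So we may pass to case (ii) at a cost of $\Delta_\lpn+2m2^{-\kappa}$. There, $x$ is uniform subject to the single equation
\[
\Phi(x)(z)=c(z)=u+d\xi .
\]
For every $z$, the map $x\mapsto\Phi(x)(z)$ is a uniformly random nonzero linear form. By \eqref{eq:backwards} and \eqref{eq:close}, case (ii) is within statistical distance $m\gamma^w+q^{-n}$ of the real case of the $\mu$-problem.

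\emph{The null case.} Now put $W=V$. Declare each occupied slot silent with probability $\alpha$, using an independent coin, and loud otherwise. The same argument exhibits $\mathcal N$ as case (i) of Lemma~\ref{lem:hide}. In case (ii), $x$ is uniform in $\F_q^n$ and independent of $y$, which is the null case of the $\mu$-problem. The cost is again $\Delta_\lpn+2m2^{-\kappa}$, where $\Delta_\lpn$ is the larger of the two $\lpn$ advantages. Adding the costs proves the theorem.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:hide}, \ref{lem:product} and~\ref{lem:deconv}}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Write $V=W\oplus W'$ and $c=c_W+c_{W'}$. Since $n\ge M(D+1)$, we can identify $\F_q^n$ with $W^D\times W\times W'\times\F_q^{n'}$ for some $n'\ge0$. For $s\in\F_q^D$, define the surjection
\[
\Phi_s(a_1,\dots,a_D,b,b',f)=b-\sum_j s_ja_j+b'.
\]
The reduction draws one uniform invertible $n\times n$ matrix $G$. For each output it draws $(y,c,T)$ and a uniform $f$, and takes $R$ fresh $\lpn$ samples. Let $A_1,\dots,A_D\in\F_q^R$ be the columns of their coefficient matrix, and let $b\in\F_q^R$ be their labels. The reduction outputs $(G\tilde x,y)$, where
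\[
\tilde x=(TA_1,\dots,TA_D,\ Tb+c_W,\ c_{W'},\ f).
\]
Condition on a triple for which $T$ is onto. Then the $TA_j$ are independent and uniform in $W$. If $b=\sum_js_jA_j+\beta$, then given $\beta$, the vector $\tilde x$ is uniform in $\Phi_s^{-1}(c+T\beta)$. If $b$ is uniform, then $\tilde x$ is uniform in $\Phi_0^{-1}(c+W)$. For every $s$, the map $\Phi_s\circ G^{-1}$ is a uniform surjection. So the two output laws are within $m2^{-\kappa}$ of (i) and (ii), respectively.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
For (a), if $e\ne0$ then $|(B+2)e|>|e'+1|$, so the two factors have the same sign. Their product is at most $B(B^2+3B+1)\le5B^3$.

For (b), the function $\ell''=(B+2)\ell+\ell'$ is a uniform affine function in $W$, independent of $\ell$, and $g=\ell\cdot(1+\ell'')$. Thus $g\in W$, and scaling $\ell$ shows that the law of $g$ is scale invariant.

Put $Y_i=X_i-z_i$ for $i\in[\lambda]$, and $Y_0=1$. Let indices range over $[\lambda]$ if $W=V_z$, and over $\{0\}\cup[\lambda]$ if $W=V$. Then $\ell=\sum a_iY_i$ and $\ell''=\sum a'_jY_j$ with independent uniform coefficients, and
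\[
\psi(g)=\sum_i a_i\Big(\psi(Y_i)+\sum_j a'_j\,\psi(Y_iY_j)\Big).
\]
The $Y_i$ and $Y_iY_j$ span $W$, so one of the brackets is a nonzero affine function of $a'$. It is nonzero with probability at least $1-1/q$. When it is, $\psi(g)$ is uniform over the choice of $a$. Hence $\pr[\psi(g)\ne0]\ge(1-1/q)^2\ge1/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deconv}]
Let $(u_0,d_0)$ witness that $\nu$ is spread, and take it independent of $\xi$. Put $\gamma_0=\pr[\xi\ne0]$. The case $\gamma_0=0$ is trivial. Otherwise, for $u$ in the support of $\nu$, let
\[
P(u,t)=\pr[u_0+d_0\xi=t\mid u_0=u,\ \xi\ne0].
\]
By the definition of spread, $\nu P\le\Lambda\nu$. So $P$ is a stochastic matrix on the support of $\nu$, and $\nu P^i\le\Lambda^i\nu$ for all $i$. Define
\[
\nu'=\frac1{1-\gamma_0}\sum_{i\ge0}\Big(\frac{-\gamma_0}{1-\gamma_0}\Big)^i\,\nu P^i .
\]
The $i$th term of the sum is at most $3^{-i}\nu$ in absolute value, and the term $i=0$ is $\nu$. Hence the series converges and $\nu'\ge0$. Telescoping gives $\nu'\big((1-\gamma_0)I+\gamma_0P\big)=\nu$, and in particular $\nu'$ has total mass one. Now draw $u\sim\nu'$, and draw $d$ from the law of $d_0$ given $u_0=u$.
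\end{proof}

\section{Hardness Based on LWE and LPN}

We now apply the product lift to unimodal distributions.

\begin{theorem}\label{thm:unimodal}
Suppose Assumptions~\ref{as:lwe} and~\ref{as:lpn} hold. Fix $\eps>0$ and $0<c<\delta$, and let $q\le\poly(n)$ be prime. Let $\mu$ be a channel such that every $\mu_y$ is unimodal and $\tail_{\floor{n^\eps}}(\mu_y)\ge n^{-c}$. Then the $\mu$-problem is hard. Under the subexponential assumptions it is subexponentially hard.
\end{theorem}

\begin{lemma}\label{lem:unimodal}
If $\nu$ is a unimodal distribution on $\F_q$ and $\tail_{2H}(\nu)\ge\tau>0$, then $\nu$ is $(H,4H/\tau)$-spread.
\end{lemma}

\begin{proof}
Write $\nu=\sum_iw_i\unif(I_i)$ with nested arcs $I_i$. Call an arc \emph{long} if it has more than $2H$ points. The other arcs together cover at most $2H$ points, so the long arcs have total weight $\tau'\ge\tau$.

Draw $i$ with probability $w_i$, and draw $u\sim\unif(I_i)$. If $I_i$ is long, put $I=I_i$. Otherwise, let $I$ be a long arc drawn with probability proportional to its weight. In both cases $u\in I$. Each long arc $I_l$ is chosen as $I$ with probability $w_l+(1-\tau')w_l/\tau'=w_l/\tau'$.

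Put $J=\floor{(|I|-1)/(2H)}\ge1$, so that $|I|\le2H(J+1)\le4HJ$. Let $d$ point from $u$ toward the farther end of $I$, with $|d|$ uniform in $[J]$. For $j\in[H]$, given $u$ and $I$, the point $u+jd$ is uniform on $J$ distinct points of $I$. So its conditional law is at most $4H\unif(I)$. Averaging over $I$ gives the bound $(4H/\tau')\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unimodal}]
Let $a=\min(\eps/5,(\delta-c)/11)$. We apply Theorem~\ref{thm:lift} with
\[
\lambda=B=\kappa=w=\floor{n^a},\qquad\chi=\chi_\lambda,\qquad D=\floor{n/M}-1,\qquad\eta=D^{-\delta}.
\]
The hypothesis on the tail forces $q>\floor{n^\eps}\ge\lambda$. For large $n$ we have $2H=10\lambda^4\le\floor{n^\eps}$, so each $\mu_y$ is $(H,4Hn^c)$-spread by Lemma~\ref{lem:unimodal}. Since $R=O(\lambda^2\log n)$ and $\eta=O(\lambda^2n^{-\delta})$,
\[
4\gamma\cdot4Hn^c=O(\lambda^{10}n^{c-\delta}\log n)=o(1).
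\]
So Theorem~\ref{thm:lift} applies, with additive loss at most $6m2^{-\lambda}$. Both $\lambda$ and $D$ are $n^{\Omega(1)}$, which gives both claims.
\end{proof}

For the channel $y=t+e$, each $\mu_y$ is a reflected translate of the error law. This proves Theorem~\ref{thm:i1}. For $\lwr$ we also give a case with $p\mid q$, in which the null labels are exactly uniform, as in the definition used by \cite{CGKM22}.

\begin{corollary}\label{cor:lwr}
Suppose Assumptions~\ref{as:lwe} and~\ref{as:lpn} hold. Fix $\eps>0$ and let $q\le\poly(n)$. Then $\lwr_{n,p,q}$ is hard if
\begin{enumerate}[label=(\alph*),nosep]
\item $q$ is prime and $q/p\ge n^\eps$; or
\item $p=2$ and $q=2r$ for a prime $r\ge n^\eps$.
\end{enumerate}
Under the subexponential assumptions it is subexponentially hard.
\end{corollary}

\begin{proof}
In case (a), each $\mu_y$ is uniform on an arc of at least $\floor{n^\eps}$ points. Apply Theorem~\ref{thm:unimodal} with $\eps/2$.

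In case (b), split $x$, $s$ and $t$ into their residues modulo $r$ and modulo $2$. Given $(y,t\bmod2)$, the element $t/2\in\F_r$ is uniform on an arc of $(r\pm1)/2$ points. Apply Theorem~\ref{thm:unimodal} to this channel, absorbing the factor $1/2$ into the secret. It lets us replace $x\bmod r$ by an independent uniform vector, since the reduction can generate $x\bmod2$ from $t\bmod2$ by \eqref{eq:backwards}.

What remains is $(x\bmod2,y)$. The two arcs have odd length $r$ and differ by a shift of $r$. So, up to a fixed flip, $y$ is $t\bmod2$ plus independent noise of rate $\frac12-\frac1{2r}$. This is binary $\lpn$, and it is hard by Assumption~\ref{as:lpn} because a reduction can add noise.
\end{proof}

\section{The Threshold for the Rounding Ratio}\label{sec:threshold}

To reach errors with very small support, we use one more assumption.

\begin{assumption}[Planted $k$-SUM]\label{as:ksum}
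There is $\eps_0\in(0,1)$ such that the following holds for all $k=k(N)\to\infty$ with $k\le\log N$, and all primes $Q\le\poly(N)$. Let $\lambda=\floor{N^{\eps_0}}$. It is hard to distinguish independent uniform vectors $C_{i,j}\in\F_Q^\lambda$, for $i\in[k]$ and $j\in[N]$, from such vectors conditioned on $\sum_iC_{i,j_i}=0$ for a uniform hidden tuple $(j_1,\dots,j_k)$.
\end{assumption}

Planted problems of this type are studied in \cite{ASS24}, and a binary one underlies the pseudorandom codes of \cite{CG24}. Our version lets $k$ grow arbitrarily slowly, and it is less well established than Assumptions~\ref{as:lwe} and~\ref{as:lpn}.

\begin{theorem}\label{thm:threshold}
Let $q\le\poly(n)$.
\begin{enumerate}[label=(\alph*)]
\item Under Assumptions~\ref{as:lwe} and~\ref{as:ksum}, $\lwr_{n,p,q}$ is hard whenever $q/p\to\infty$.
\item Suppose Assumption~\ref{as:lpn} holds as well. Let $q$ be prime, $0<c<\delta$ and $K=K(n)\to\infty$. The $\mu$-problem is hard if every $\mu_y$ is $(K,n^c)$-spread, or if every $\mu_y$ is unimodal with $\tail_K(\mu_y)\ge n^{-c}$.
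\item (Arora--Ge \cite{AG11}.) If $q$ is prime and $q/p=O(1)$, then $\lwr_{n,p,q}$ is solvable in polynomial time.
\end{enumerate}
\end{theorem}

\subsection{Errors with Small Support}

Let $q\le\poly(N)$ be any modulus, and let $k$ and $\lambda$ be as in Assumption~\ref{as:ksum}. Fix a prime $Q\le\poly(N)$ with $Q\ge8k^2q(\lambda+1)$.

\begin{lemma}\label{lem:arrays}
Suppose Assumptions~\ref{as:lwe} and~\ref{as:ksum} hold. There is an integer random variable $S$ with $|S|\le Q/(8k)$ for which it is hard to distinguish the following two sources of independent arrays $Y\in\Z_{qQ}^{k\times N}$. In the null case, $Y$ is uniform. In the planted case there is one uniform hidden tuple $(j_i)$, and $Y$ is uniform subject to $\sum_iY_{i,j_i}=S$, with a fresh $S$ for each array.
\end{lemma}

\begin{proof}
Given a $k$-SUM challenge $(C_{i,j})$, generate each array as
\[
Y_{i,j}=q\big(\iprod{b,C_{i,j}}+e_{i,j}\big)+u_{i,j}+c_i \pmod{qQ}.
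\]
Here $b\sim\unif(\F_Q^\lambda)$, $e_{i,j}\sim\chi_\lambda$ and $u_{i,j}\sim\unif\{0,\dots,q-1\}$, and the $c_i\in\Z_{qQ}$ are uniform subject to $\sum_ic_i=0$. All of these are fresh for each array.

Suppose $C_{i,j}$ is uniform and independent of the other vectors. Then it can serve as an $\lwe$ secret, and we may replace entry $(i,j)$ of every array by an independent uniform value. For a uniform challenge, a hybrid argument does this for all entries and reaches the null case. For a planted challenge, it does this for all entries off the hidden tuple. The $c_i$ then occur only in the $k$ remaining entries, and make them uniform subject to their sum. That sum is $S=\sum_i(qe_{i,j_i}+u_{i,j_i})$, and $|S|\le kq(\lambda+1)\le Q/(8k)$.
\end{proof}

Write each entry uniquely as $Y_{i,j}=QX_{i,j}+Z_{i,j}$, with $X_{i,j}\in\Z_q$ and $Z_{i,j}$ an integer satisfying $|Z_{i,j}|<Q/2$. Let $z\in\{0,1\}^{k\times N}$ be the indicator of the hidden tuple. In the planted case,
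\begin{equation}\label{eq:zeta}
\zeta=\frac1Q\Big(S-\sum_iZ_{i,j_i}\Big)
\end{equation}
is an integer with $|\zeta|\le k/2+1/8$, and its law does not depend on $z$. Given $Z$ and $S$, the array $X$ is uniform subject to $\iprod{X,z}=\zeta$ in $\Z_q$. In the null case, $X$ is uniform and independent of $Z$. Finally, the indicator $o$ of the entries with $i=1$ satisfies $\iprod{o,z}=1$. So we can shift $\iprod{X,z}$ by any chosen amount without knowing $z$.

\subsection{Filling an Arc}

In part (a), our error will be zero only rarely, so Lemma~\ref{lem:deconv} does not apply. We use the following substitute.

\begin{lemma}\label{lem:fill}
Let $h\ge1$ and $L\ge4h$ be integers, and let $\alpha\in(0,1]$. Let
\[
E=\alpha\mathbf 1_0+(1-\alpha)\sum_j\pi_j\,\nu_j*\phi_j
\]
be a distribution on $\Z$, where $(\pi_j)$ is a probability vector. Suppose each $\phi_j$ is a symmetric distribution on $[-h,h]$, and each $\nu_j$ is a distribution on $[h,L-3h]$ that gives no point mass more than $\alpha/(2h)$. Then $\unif\{0,\dots,L-1\}$ is a mixture of translates of $E$, of $\check E$, and of the $\phi_j$.
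\end{lemma}

\begin{proof}
Let $U=\unif\{0,\dots,L-1\}$, and let $\beta$ put mass $1/L$ on each integer of $[h,L-1-h]$. The measure $U-\sum_j\pi_j\,\beta*\phi_j$ is nonnegative and vanishes on $[2h,L-1-2h]$. So it equals $\rho_-+\rho_+$, with $\rho_-$ supported on $[0,2h-1]$ and $\rho_+$ on $[L-2h,L-1]$. By symmetry, each has mass $h/L$. Therefore
\[
U=\sum_j\pi_j\,\beta_j*\phi_j+\frac{\rho_-}{\alpha}*E+\frac{\rho_+}{\alpha}*\check E,
\qquad\text{where}\quad
\beta_j=\beta-\frac{1-\alpha}{\alpha}\big(\rho_-*\nu_j+\rho_+*\check\nu_j\big).
\]
Both $\rho_-*\nu_j$ and $\rho_+*\check\nu_j$ are supported on $[h,L-1-h]$, and are at most $\frac hL\cdot\frac{\alpha}{2h}=\frac{\alpha}{2L}$ at each point. Hence $\beta_j\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(a) Let $N=\floor{\sqrt n}$ and $J=2k(8k^2)^k$. Let $k\to\infty$ so slowly that $k\le\log N$ and $4k+k(3k+J)\le\floor{q/p}$. We process the arrays of Lemma~\ref{lem:arrays} in two ways. In the planted case, each way gives an array that is uniform subject to its inner product with $z$, which we call its \emph{value}. In the null case, each gives a uniform array.

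The first way is to multiply $X$ by a random sign. The value then has a symmetric law $\phi$ on $[-k,k]$.

For the second, call entry $(i,j)$ \emph{central} if $|Z_{i,j}|\le Q/(4k)$. To each entry of $X$ that is not central, add $2k+v+\zeta'$, with fresh $v\sim\unif\{0,\dots,J-1\}$ and $\zeta'\sim\phi$. If all $k$ hidden entries are central, then $|\zeta|<1$ by \eqref{eq:zeta}, and the value is $0$. We bound the probability $\alpha$ of this event. The first $k-1$ hidden remainders $Z_{i,j_i}$ are independent and uniform. Each is at most $Q/(8k^2)$ in absolute value with probability at least $1/(8k^2)$. If they all are, the last hidden entry is central too, because $|S|\le Q/(8k)$. So $\alpha\ge(8k^2)^{-k}$.

If some hidden entry is not central, separate out the term $\zeta'$ of the first such entry. The rest of the value lies in $[k,\,k+k(3k+J)]$ and includes an independent copy of $v$. So the value has law $E=\alpha\mathbf 1_0+(1-\alpha)\nu*\phi$, where $\nu$ gives no point mass more than $1/J\le\alpha/(2k)$.

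Lemma~\ref{lem:fill} with $h=k$ writes each $\mu_y$ as a mixture of translates of $E$, $\check E$ and $\phi$. The reduction draws $y$ and a component of this mixture. It produces an array whose value has that law, negating and adding a multiple of $o$ as needed. By \eqref{eq:backwards}, the planted case becomes exactly $\lwr$ with the primitive secret $z$. The null case becomes the null case. Remark~\ref{rem:secret} finishes the proof.

(b) Let $N=\floor{n^a}$ with $a=(\delta-c)/5$. Let $k\to\infty$ with $k\le\log N$ and $10k^4\le K$. Draw one uniform $s'$. From each array, draw $b\sim\unif(\F_q)$, put $x=X+bo$, and output $(x,b+\iprod{x,s'})$. The null case maps to the null case. In the planted case, $x$ is uniform and independent of $\zeta$, and the label is $\iprod{x,z+s'}-\zeta$. The error $-\zeta$ is supported on at most $k+1$ consecutive integers. After shifting by its likeliest value, we conclude that $\lwe_{kN,q,\chi}$ is hard for a $k$-bounded $\chi$.

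Now apply Theorem~\ref{thm:lift} with $\lambda=kN$, $B=w=k$, $\kappa=N$, $D=\floor{n/M}-1$ and $\eta=D^{-\delta}$. Then $2H\le K$ and $\gamma\le n^{4a-\delta+o(1)}$. Each $\mu_y$ is $(H,n^{c+o(1)})$-spread, by hypothesis or by Lemma~\ref{lem:unimodal}. Since $4a-\delta+c<0$, the theorem applies. The loss $m\gamma^k$ is negligible because $k\to\infty$.

(c) We include the short argument. Let $I$ be the arc with label $0$, so that $L=|I|$ is bounded and $L<q$. If $s\ne0$, every real sample with label $0$ is a zero of the nonzero polynomial $\prod_{t\in I}(\iprod{x,s}-t)$, which has degree $L$. There are at most $q^{(n+1)^L}$ polynomials of degree at most $L$. Each nonzero one vanishes at a uniform point with probability at most $1-1/q$. So with high probability none vanishes on $2q(n+1)^L\ceil{\log q}$ null samples. Gaussian elimination tells the two cases apart.
\end{proof}

\begin{remark}[Almost every link function is hard]
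Part (b) goes beyond unimodal laws. Let $q\to\infty$ be prime, and let $y=f(t)$ for a random $f:\F_q\to\{0,1\}$. Let $K\to\infty$ with $K=o(\log q)$. A greedy choice gives at least $(q-1)/K^2$ steps $d$ for which the sets $\{d,2d,\dots,Kd\}$ are disjoint. For a fixed $u$, each such step makes $f$ constant on $u,u+d,\dots,u+Kd$ independently with probability $2^{-K}$. By Chernoff and union bounds, with probability $1-o(1)$ every $u$ has at least $q/(4K^22^K)$ such steps. Choosing one at random shows that both classes of $f$ are $(K,4K^22^K)$-spread. So under the three assumptions, $f(\iprod{x,s})$ is hard to learn for all but a $o(1)$ fraction of Boolean functions $f$.
\end{remark}

\section{Hardness Based on Circular LWE}

Our last reduction uses only a lattice assumption. Fix any distribution of secrets $z\in\F_q^\lambda$. In the \emph{circular $\lwe$} problem, we must distinguish two oracles $\mathcal O$, each taking a polynomial $g\in V$. The real oracle draws a fresh $e\sim\chi$ and returns a uniform affine function $\ell$ subject to $\ell(z)=g(z)+e$. The null oracle returns a uniform affine function.

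Hardness means that Regev encryptions of quadratic functions of the key are pseudorandom. Such encryptions serve as relinearization keys in homomorphic encryption; see \cite{BV11,MV24}. For affine $g$, hardness follows from $\lwe$ \cite{ACPS09}.

\begin{theorem}\label{thm:circular}
There is an absolute constant $C$ with the following property. Let $\chi$ be symmetric and $B$-bounded, let $q$ be prime, let $q/p\ge CB^9$, and let $n\ge\binom{\lambda+2}2$. A distinguisher for $\lwr_{n,p,q}$ with $m$ samples and advantage $\Delta$ gives one for circular $\lwe$ with at most $3m$ queries and advantage at least $\Delta-q^{-n}$. Its size is larger by an additive $m\cdot\poly(n,q)$.
\end{theorem}

\begin{proof}
Put $h=4B^3$, $J=72B^5$ and $K=J+h+B$. Draw $g\sim\unif(V)$ and $v\sim\unif\{0,\dots,J-1\}$, and compute
\[
f=\mathcal O(g)-g,\qquad \ell=\mathcal O\big((2B+1)f\big),\qquad \ell'=\mathcal O(0),\qquad F=f+\ell\cdot(K\ell+\ell'+v).
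\]
With the null oracle, $f$ is uniform in $V$ and independent of $(\ell,\ell',v)$. So $F$ is uniform too.

With the real oracle, let $e_0,e_1,e'$ be the three errors. Then $f(z)=e_0$, and $f-e_0$ is uniform in $V_z$ and independent of $(e_0,\ell,\ell',v)$. So each of $f$ and $F$ is uniform subject to its value at $z$. Put $e=\ell(z)=(2B+1)e_0+e_1$. Then $|e|\le4B^2$, and $e=0$ only if $e_0=e_1=0$. We have
\[
F(z)=\big(e_0+e(Ke+v)\big)+ee' .
\]
With probability $\alpha=\chi(0)^2\ge1/(9B^2)$ we have $e_0=e_1=0$, and then $F(z)=0$. Now fix $j=(e_0,e_1)\ne(0,0)$. The law $\phi_j$ of $ee'$ is symmetric and supported on $[-h,h]$. The bracket is at least $|e|(K-J)-B\ge h$ and at most $O(B^9)$. Its law $\nu_j$ gives no point mass more than $1/J\le\alpha/(2h)$. So for large $C$, the law $E$ of $F(z)$ satisfies Lemma~\ref{lem:fill} for every arc.

The polynomials $F$ and $-F$ realize $E$ and $\check E$. To realize $\phi_j$, we multiply a fresh $f$ by the integer $e$ determined by $j$, which is a unit modulo $q$. Adding constants gives all translates. So for each label $y$ we can produce a polynomial that is uniform subject to a value at $z$ drawn from $\mu_y$. Its coefficient vector is an $\lwr$ sample whose secret is the vector of monomials of $z$. This secret is primitive, since one monomial is $1$. With the null oracle, the coefficient vector is uniform and independent of $y$. Remark~\ref{rem:secret} finishes the proof.
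\end{proof}

Taking $\chi=\chi_\lambda$ and $\lambda=\floor{n^{\min(\eps/10,\,1/3)}}$ gives the second claim of Theorem~\ref{thm:i2}. For larger polynomial ratios $q/p$ we may take $\lambda=\Theta(\sqrt n)$.

\section{Hardness of Noise-Free Learning for Neural Networks}

We end by returning to the application in \cite{CGKM22}. Our reductions run in polynomial time, so quasipolynomial hardness of $\lwe$ and $\lpn$ gives quasipolynomial hardness in Corollary~\ref{cor:lwr}(b). This is the hypothesis of their Theorem 5.1 on two-hidden-layer networks over Gaussian inputs. Over Boolean inputs we obtain the following.

\begin{theorem}\label{thm:network}
Consider the functions $\{0,1\}^d\to\{0,1\}$ of the form $x\mapsto\sigma(\iprod{w,x})$, where $w\in\Z^d$ has entries at most $\poly(d)$ in absolute value, and $\sigma$ is a univariate one-hidden-layer ReLU network with size and weights at most $\poly(d)$. Under Assumptions~\ref{as:lwe} and~\ref{as:lpn}, no polynomial-time algorithm learns this class to squared loss $1/5$ from noise-free uniform examples. Under the subexponential assumptions, learning requires time $2^{d^{\Omega(1)}}$.
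\end{theorem}

\begin{proof}
Take $\lwr_{n,2,q}$ for a prime $q\in[n,2n]$, and let $d=2n^2$. Replace each coordinate of each sample by the bits of a uniform $2n$-bit integer congruent to it modulo $q$. Each resulting input is within statistical distance $nq2^{-2n}$ of uniform on $\{0,1\}^d$.

Give bit $i$ of coordinate $j$ the weight $2^is_j\bmod q$. Then $\iprod{w,x}$ is an integer in $[0,dq]$, and a real label is a function of this integer. Let $\sigma$ be the linear interpolation of that function. It needs at most $dq$ ReLUs, with coefficients at most $2$ in absolute value.

A null label is an independent bit with mean $\frac12\pm\frac1{2q}$, so in the null case every predictor has loss at least $\frac14-\frac1{4q^2}$. We run the learner, clip its hypothesis to $[0,1]$, and estimate the loss on $n$ fresh samples. This distinguishes the two cases with constant advantage, contradicting Corollary~\ref{cor:lwr}.
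\end{proof}

\end{document}
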